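# Isotonic Recursive Partitioning for Non-Separable Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend no-regret recursive partitioning for isotonic regression to convex losses that couple the observations. Luss and Rosset (2014) showed that, under a separable loss, the optimal isotonic model is reached by splits that never have to be undone. We prove this for every loss with bounded sublevel sets that is an $L^\natural$-convex function of integer linear combinations of the fits. Besides the separable losses, the class includes penalized Cox and Bradley–Terry likelihoods, roughness penalties and additive models. Neither differentiability nor strict convexity is required. No splitting rule that examines the loss only near the current model can work for this class, and we give a new rule. The algorithm reaches an exact solution after at most $n$ unconstrained fits on partitions. Its other work is polynomial in the size of the integer matrix, regardless of the responses or the curvature of the loss. Each partition on the way yields an isotonic model.

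## 1 Introduction

In this paper we remove the separability assumption from the theory of isotonic recursive partitioning. Suppose that a partial order on $n$ observations is described by a set of pairs $\mathcal I$. Isotonic regression with a convex loss $f:\mathbb R^n\to\mathbb R$ is the problem

$$\min\{f(\hat y):\ \hat y_i\le \hat y_j\quad \forall (i,j)\in\mathcal I\}.\tag{1}$$

The Generalized Isotonic Recursive Partitioning (GIRP) algorithm of Luss and Rosset (2014) solves (1) when $f(\hat y)=\sum_i f_i(\hat y_i)$ with differentiable convex $f_i$. It alternates between fitting constants to the current groups and splitting a group. Their main theorem says that no split passes through a block of the optimal solution. Hence at most $n$ rounds give the exact optimum, whatever the data are.

Many losses are not separable. A partial likelihood compares each subject with a risk set, a roughness penalty links neighbors, and an additive model sums several fits before comparing them with a response. We therefore consider

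$$f(\hat y)=\phi(B\hat y),\tag{2}$$

where $B$ is an integer $p\times n$ matrix and $\phi$ is $L^\natural$-convex, as defined in Section 1.1. Table 1 gives examples. Sums of such losses again have the form (2).

| Model | Loss, with each $\ell_r$ convex |
|---|---|
| Separable | $\sum_i\ell_i(\hat y_i)$ |
| Cox partial likelihood | $\sum_{i\in D}\big(\ln\sum_{j\in S_i}e^{\hat y_j}-\hat y_i\big)$ |
| Paired comparisons | $\sum_{i\text{ beats }j}\ln(1+e^{\hat y_j-\hat y_i})$ |
| Roughness penalty | $\sum_i\ell_i(\hat y_{i-1}-2\hat y_i+\hat y_{i+1})$ |
| Additive or aggregated responses | $\sum_r\ell_r\big(\sum_{i\in S_r}\hat y_i\big)$ |

*Table 1: Losses of the form (2). All entries of $B$ can be taken in $\{0,\pm1,\pm2\}$.*

Recursive partitioning for (1) goes back to Maxwell and Muckstadt (1985) and Spouge et al. (2003), and Hochbaum and Queyranne (2003) give a related threshold method. Painsky and Rosset (2016) extended GIRP to non-differentiable losses. Won and Jung (2024) showed that GIRP can fail when the constant fits are not unique, and repaired it. All of these results assume separability.

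Non-separable losses are usually treated by iterations that converge in the limit (Bacchetti 1989, Jongbloed 1998, Chung et al. 2018), or by active set methods, which may reverse earlier decisions (de Leeuw et al. 2009). The closest exact polynomial bounds are those of Végh (2016) and Cui et al. (2026). They concern quadratic and other special objectives, or else assume an additional oracle. We compare with them in Section 2.4.

Our main contribution is a no-regret partitioning algorithm for the whole class (2). It makes one split per iteration, never undoes a split, and stops at an exact solution. It needs one unconstrained fit per iteration and polynomially many simpler operations. To our knowledge, no polynomial bound independent of the data was previously known for this class, or even for the Cox loss.

The result is theoretical. As in GIRP, fitting constants to a partition is treated as a basic operation, but these constants must now be fitted jointly. The splitting rule uses the ellipsoid method and lattice basis reduction, so its polynomial has high degree. For separable losses GIRP remains the faster method.

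Section 2 develops the algorithm and states its properties, and Section 3 applies them to the models of Table 1. The proofs of the theorems are in the Appendix.

### 1.1 Definitions

A convex function $\phi:\mathbb R^p\to\mathbb R$ is *$L^\natural$-convex* (Murota 2003) if $\Phi(z_0,z)=\phi(z-z_0\mathbf 1)$ is submodular on $\mathbb R^{p+1}$, that is,

$$\Phi(Y\vee Z)+\Phi(Y\wedge Z)\le\Phi(Y)+\Phi(Z).$$

Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. We assume throughout that $n\ge2$, that $f$ has the form (2), and that its sublevel sets are bounded.

The *first minimizer* of a function on a set is its lexicographically smallest minimizer. Let $\hat y^*$ be the first minimizer in (1). Its level sets are called *blocks*.

Let $\mathcal V=(V_1,\dots,V_k)$ be an ordered partition of $\{1,\dots,n\}$ into *groups*.

- $\mathcal V$ is *faithful* if $\hat y_i^*<\hat y_j^*$ whenever $i$ lies in an earlier group than $j$. Each group is then a union of blocks.
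- The *weight* of $\mathcal V$ is the first minimizer $w$ of $f$ among vectors that are constant on each group. No order constraints are imposed.
- $K_{\mathcal V}$ is the cone defined by those constraints of (1) whose two indices lie in the same group.
- $J(\mathcal V)$ is the largest gap between consecutive values of $\hat y^*$ inside a group. It is zero if $\hat y^*$ is constant on every group.

For $x\in\mathbb R^n$ and a nonzero integer vector $c$, a *line search* returns the real number $\tau(x,c)$ for which $x+\tau(x,c)c$ is the first minimizer of $f$ on $x+\mathbb Rc$. An *evaluation* returns a value, a subgradient or a one-sided directional derivative of $\phi$. The algorithm is given $B$ and $\mathcal I$, and otherwise accesses the loss only through weights, line searches and evaluations. Arithmetic operations are $+,-,\times,/$ and comparisons of real numbers.

Let $b_1,\dots,b_p$ be the rows of $B$, let $b_0=0$, and let the integer $\beta\ge2$ bound the absolute values of the entries of $B$. Let $\mathcal A$ consist of all vectors $e_i$, $e_i-e_j$ and $b_r-b_s$ with $0\le r,s\le p$. We put

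$$\|u\|=\max_{a\in\mathcal A}|a^Tu|,\qquad \Delta=(2n\beta)^n .$$

Then $\|u\|_\infty\le\|u\|$, and $\Delta$ bounds every $n\times n$ determinant with rows in $\mathcal A$. *Polynomial* means polynomial in $n$, $p$ and $\log\beta$.

## 2 Recursive Partitioning with Non-Separable Loss Functions

Section 2.1 explains why the GIRP cut must be replaced. Section 2.2 describes the new cut, Section 2.3 states the guarantees, and Section 2.4 relates them to earlier exact methods.

### 2.1 Partitioning with a separable loss

At the weight $w$ of the current partition, GIRP solves

$$\min\{f'(w;u):\ u\in K_{\mathcal V},\ \|u\|_\infty\le1\},\tag{3}$$

where $f'(w;u)$ is the directional derivative. For differentiable $f$ this is a minimum cut problem in each group, and a group is split according to the signs of the solution. Separability makes this local information sufficient. Without it, no local information is sufficient.

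**Proposition 1.** *On a chain of four observations there are two differentiable, strictly convex, $L^\natural$-convex losses that coincide in a neighborhood of the constant models, such that every cut of the chain divides a block for one of them.*

**Proof.** Let $y=(-3,-1,1,3)$ and $\rho(d)=2\max(|d|-1,0)^2$, and set

$$f_1(x)=\tfrac12\|x-y\|_2^2+\rho(x_3-x_1)+\rho(x_4-x_2),\qquad f_2(x)=\tfrac12\|x-y\|_2^2+\rho(x_4-x_1).$$

These coincide whenever $\max_ix_i-\min_ix_i\le1$.

At $\frac75(-1,0,0,1)$ the gradient of $f_1$ is $\frac35(0,-1,1,0)$. At $\frac45(-1,-1,1,1)$ the gradient of $f_2$ is $\frac15(-1,1,-1,1)$. Each gradient is orthogonal to its point and has nonnegative inner product with every isotonic vector, so both points are optimal. The blocks are $\{1\},\{2,3\},\{4\}$ for $f_1$ and $\{1,2\},\{3,4\}$ for $f_2$. ∎

For $f_1$, problem (3) selects the cut between observations 2 and 3, which divides a block.

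### 2.2 The partitioning algorithm

A safe cut must examine the loss at the right distance from $w$, namely

$$\sigma=\|\hat y^*-w\|.$$

We show that $J(\mathcal V)\ge\sigma/(n^2\Delta)$. An approximation of $\hat y^*$ whose error is small relative to $\sigma$ therefore reveals a true gap inside some group.

The main difficulty is to find $\sigma$. It can be any positive number, so no data-independent number of bisection steps will locate it. We show instead that $\sigma$ is comparable to the longest line search from $w$ along a feasible integer direction $c$ with $\|c\|\le\Delta$. There are exponentially many such directions, but a cutting plane argument estimates the longest search using polynomially many of them.

Once the scale is known, we replace the loss by an interpolant on a grid of that scale. For $\psi:\mathbb R^p\to\mathbb R$ define

$$\bar\psi(z)=\int_0^1\psi(\lfloor z+\theta\mathbf 1\rfloor)\,d\theta ,$$

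with the floor taken coordinatewise. The cut is read from the first minimizer in

$$\min\{\bar\psi(Bu):\ u\in K_{\mathcal V},\ \|u\|_\infty\le R\}.\tag{4}$$

**Algorithm 1: Recursive partitioning for losses of the form (2)**

Start with one group containing all observations, and repeat the following steps.

1. Compute the weight $w$ of the current partition $\mathcal V$.
2. If $w_i>w_j$ for some $(i,j)\in\mathcal I$, set $t_0=w_i-w_j$. Otherwise solve (3).
   - If its value is zero, return $w$.
   - If not, scale a rational solution by a positive factor to an integer vector $c$, and set $t_0=\tau(w,c)$.
3. Starting from $t_0$, compute $t$ with $t\le\sigma\le2n^2\Delta^2t$ by Lemma 10.
4. Set $h=t/(24n^3\Delta^2)$, $R=48n^5\Delta^4$ and $\psi(z)=\phi(Bw+hz)$. Compute the first minimizer $\bar u$ in (4) by Lemma 11.
5. Sort $\bar u$ within each group and find the largest gap between consecutive values over all groups. Replace that group by its part $V^-$ below the gap, followed by its part $V^+$ above the gap.

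### 2.3 Properties of the partitioning algorithm

The first theorem extends the no-regret theorem of Luss and Rosset (2014, Theorem 1) to the class (2). It also shows that the jumps of $\hat y^*$ are found in nearly decreasing order of size.

**Theorem 2.** *Suppose that an iteration starts from a faithful partition $\mathcal V$ and does not stop in Step 2. Then $J(\mathcal V)>0$, and the cut satisfies*

$$\min_{j\in V^+}\hat y_j^*-\max_{i\in V^-}\hat y_i^*\ \ge\ J(\mathcal V)/2 .$$

*In particular, no block is divided and the new partition is faithful.*

The initial partition is faithful, so Theorem 2 applies at every iteration. This gives exact convergence.

**Theorem 3.** *Let $k^*\le n$ be the number of blocks. Algorithm 1 returns a global solution of (1) within $k^*$ iterations. Each iteration uses one weight and polynomially many line searches, evaluations and arithmetic operations. The polynomial is the same for every $\phi$.*

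For an $L^\natural$-convex loss we may take $B=I$, and the bounds then depend on $n$ alone.

Luss and Rosset (2014, Theorem 2) also show that the intermediate models of GIRP are isotonic, which permits regularization by early stopping. For a coupled loss we do not claim that the weights themselves are isotonic. The best isotonic model on each partition is nevertheless available.

**Theorem 4.** *Let $\mathcal V$ be the partition at iteration $k$. A minimizer $M_k$ of $f$ among the isotonic vectors that are constant on its groups can be computed with at most $k$ further weights and polynomially many other operations. The losses $f(M_k)$ are nonincreasing and end at the optimal value of (1). If $f$ is separable, the weight of $\mathcal V$ is isotonic and serves as $M_k$.*

### 2.4 Relations to other exact methods

Hochbaum and Shanthikumar (1990) minimize separable convex functions under linear constraints by interpolating on successively finer grids. Similar scaling methods exist for $L^\natural$-convex functions (Murota 2003). Their running times depend on the requested accuracy, and the accuracy needed to identify the blocks depends on the data. Step 4 and Lemma 12 adapt their proximity argument.

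Using an approximate solution at a suitable scale to settle one constraint at a time is the idea of Tardos (1986). Végh (2016) develops it for flows with separable convex costs, whose duals have losses built from pairwise differences. Végh's general theorem assumes two oracles beyond derivatives. One solves an equality-constrained problem, like our weight. The other supplies the next scale, and is implemented there for quadratic costs and for Fisher markets. Cui et al. (2026) extend Tardos's theorem to separable convex quadratic programs.

Theorem 3 requires neither a quadratic loss, nor a pairwise one, nor an oracle for the scale. The new ingredient is Lemma 10, which obtains the scale from line searches, together with Lemmas 7 and 8 on which it rests.

The other tools are known. Lemma 5 is a form of the exchange property of $L^\natural$-convex functions (Murota 2003). Its use with sign-compatible decompositions follows Murota et al. (2004). Lemma 9 combines the rounding of Frank and Tardos (1987) with the ellipsoid method of Grötschel et al. (1988). Jiang (2022) gives related methods for convex functions with rational minimizers.

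## 3 Applications

Sums of $L^\natural$-convex functions are $L^\natural$-convex. For convex $\ell$, both $\ell(z_r)$ and $\ell(z_r-z_s)$ are $L^\natural$-convex, because a convex function of a difference is submodular. So is $\ln\sum_{r\in S}e^{z_r}$, because the corresponding $\Phi$ has nonpositive mixed partial derivatives. This covers Table 1.

A ridge penalty makes the sublevel sets bounded. Alternatively, if a box is known to contain a solution, one may add the $\ell_1$ distance to that box. Every solution of the modified problem then solves the original one. Neither the ridge parameter nor the size of the box enters the operation count.

### 3.1 Survival and ranking data

For the Cox loss, $D$ is the set of observed failures, $S_i$ is the risk set at failure $i$, and $B=I$. A weight is a penalized Cox regression on a single factor whose levels are the groups. By Theorem 3, the penalized isotonic Cox estimate on any partial order is obtained exactly from at most $k^*$ such regressions, each with at most $k^*$ levels, and a number of simpler operations polynomial in $n$. The same holds for paired comparisons.

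### 3.2 Smoothing and additive models

For a roughness penalty, stack the identity matrix on the matrix of differences. Theorem 3 then applies to any convex measure of fit with any convex penalty on the differences. The bound is uniform in the smoothing parameter.

For an additive isotonic model, the variables are the values of the component functions, the order is a disjoint union of chains, and $B$ is a zero-one matrix. Taking $\phi$ separable gives additive Huber, quantile or logistic regression. Taking $\phi$ to be the Cox loss gives the additive proportional hazards model.

## 4 Conclusion

No-regret recursive partitioning does not require a separable loss. It requires a cut made at the scale of the remaining error, and for losses of the form (2) that scale can be found with polynomially many line searches. Two questions remain. The first is whether minimum cuts can replace the ellipsoid method, which could make the algorithm practical. The second is whether a bound independent of the data holds for all convex losses. Our proof uses the integrality of $B$ and does not settle this.

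## 5 Appendix

To handle ties, put $F(x)=(f(x),x)\in\mathbb R^{n+1}$ and compare such vectors lexicographically. This total order is preserved by addition and by positive scaling. The first minimizer of $f$ on a nonempty closed set is the unique minimizer of $F$ on it.

The map $F$ satisfies the convexity inequality. Hence a local minimizer of $F$ on a convex set is global, and $s\mapsto F(x+sc)$ is strictly decreasing up to $\tau(x,c)$ and strictly increasing afterwards. If $\mathcal V$ is faithful, the constraints between different groups are strict at $\hat y^*$, so

$$\hat y^*\text{ is the unique minimizer of }F\text{ on }K_{\mathcal V}.\tag{5}$$

Call $z',z''\in\mathbb R^p$ *similarly ordered* if $(z'_r-z'_s)(z''_r-z''_s)\ge0$ for all $0\le r,s\le p$, where $z'_0=z''_0=0$. Say that $u,v\in\mathbb R^n$ *agree* if $(a^Tu)(a^Tv)\ge0$ for all $a\in\mathcal A$.

**Lemma 5.** *If $\psi$ is $L^\natural$-convex and $z',z''$ are similarly ordered, then for every $z$,*

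$$\psi(z+z')+\psi(z+z'')\le\psi(z)+\psi(z+z'+z'').$$

*Consequently, if $u$ and $v$ agree, then for every $x$,*

$$F(x+u)+F(x+v)\le F(x)+F(x+u+v).\tag{6}$$

**Proof.** The function $\Psi(z_0,z)=\psi(z-z_0\mathbf 1)$ is convex, submodular and unchanged by adding a constant vector. For $S\subseteq T\subseteq\{0,\dots,p\}$ and $s,t\ge0$ we claim that

$$\Psi(Y+s\mathbf 1_S)+\Psi(Y+t\mathbf 1_T)\le\Psi(Y)+\Psi(Y+s\mathbf 1_S+t\mathbf 1_T).\tag{7}$$

Apply submodularity to $Y$ and $Y+s\mathbf 1_S-t\mathbf 1_{T^c}$. Their maximum is $Y+s\mathbf 1_S$ and their minimum is $Y-t\mathbf 1_{T^c}$. Adding $t\mathbf 1$ to the two arguments that contain $-t\mathbf 1_{T^c}$ gives (7).

The vectors $(0,z')$ and $(0,z'')$ are sorted by a common permutation. Up to constant vectors, they are therefore nonnegative combinations of the indicators of one chain of sets. By (7), the increment of $\Psi$ along a term of the first combination does not decrease when a term of the second is added to the base point. Add all terms of the second, and then sum the successive increments along the terms of the first. This proves the first inequality.

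If $u$ and $v$ agree, then $Bu$ and $Bv$ are similarly ordered. This gives (6) in the first coordinate, and the remaining coordinates are equal on the two sides. ∎

**Lemma 6.** *Every $u\in\mathbb R^n$ can be written as $\sum_j\gamma_jc_j$ with at most $n$ terms, where $\gamma_j>0$, each $c_j$ is a nonzero integer vector with $\|c_j\|\le\Delta$, and for every $a\in\mathcal A$ the number $a^Tc_j$ is zero or has the sign of $a^Tu$. For rational $u$, such a decomposition can be found in time polynomial in the encoding lengths of $u$ and $B$.*

**Proof.** The vectors with the stated sign property form a polyhedral cone containing $u$. It is pointed because $\mathcal A$ contains the unit vectors. Each extreme ray is orthogonal to $n-1$ independent members of $\mathcal A$, and so is spanned, up to sign, by their vector $c$ of cofactors. Each $a^Tc$ is then a determinant with rows in $\mathcal A$, whence $\|c\|\le\Delta$. Now apply Carathéodory's theorem, which is constructive in polynomial time (Grötschel et al. 1988, Section 6.5). ∎

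Any two nonnegative combinations of the $c_j$ agree. Also, if $x'-x$ is decomposed in this way and $0\le s\le\gamma_j$, then for every $a\in\mathcal A$,

$$a^T(x+sc_j)\ \text{ and }\ a^T(x'-sc_j)\ \text{ lie between }a^Tx\text{ and }a^Tx'.\tag{8}$$

The next lemma shows that a line search in an integer direction is stable under changes of its starting point, however flat the loss is.

**Lemma 7.** *For every nonzero integer vector $c$, $\ |\tau(x,c)-\tau(x',c)|\le\|x-x'\|$.*

**Proof.** By symmetry it suffices to rule out $s=\tau(x',c)-\tau(x,c)-\|x-x'\|>0$. Let $\xi$ and $\xi'$ be the minimizers of $F$ on the two lines, and put

$$v=\xi'-\xi-sc=(x'-x)+\|x-x'\|\,c.$$

If $a^Tc\ne0$ for some $a\in\mathcal A$, then $|a^Tc|\ge1$, so $a^Tv$ is zero or has the sign of $a^Tc$. Thus $v$ agrees with $sc$, and (6) gives

$$F(\xi+sc)+F(\xi'-sc)\le F(\xi)+F(\xi').$$

But each term on the left is strictly larger than the corresponding term on the right. ∎

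**Lemma 8.** *Let $\mathcal V$ be faithful with weight $w$, and let $\sigma=\|\hat y^*-w\|$.*

*(a) Every nonzero integer vector $c\in K_{\mathcal V}$ has $\tau(w,c)\le\sigma$.*

*(b) If $\sigma>0$, some nonzero integer vector $c\in K_{\mathcal V}$ with $\|c\|\le\Delta$ has $\tau(w,c)\ge\sigma/(n\Delta)$.*

*(c) $J(\mathcal V)\ge\sigma/(n^2\Delta)$.*

**Proof.** By (5) we have $\tau(\hat y^*,c)\le0$ in part (a), so Lemma 7 proves that part.

For the other parts we may assume $\sigma>0$. Decompose $\hat y^*-w$ by Lemma 6, and let $\gamma c$ be a term with the largest coefficient. Then $\gamma\ge\sigma/(n\Delta)$. Since $w$ is constant on groups, $\hat y^*-w\in K_{\mathcal V}$, and the sign property gives $c\in K_{\mathcal V}$.

For $0\le s<\gamma$, apply (6) at $w+sc$ with $u=(\gamma-s)c$ and $v=\hat y^*-w-\gamma c$. This yields

$$F(w+\gamma c)+F\big(\hat y^*-(\gamma-s)c\big)\le F(w+sc)+F(\hat y^*).$$

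By (8), $\hat y^*-(\gamma-s)c\in K_{\mathcal V}$. Hence (5) gives $F(w+\gamma c)<F(w+sc)$ for all $0\le s<\gamma$. It follows that $\tau(w,c)\ge\gamma$, which proves (b).

The case $s=0$ and the definition of $w$ show that $c$ is not constant on all groups. So $(e_i-e_j)^Tc\ge1$ for some $i,j$ in one group. By the sign property,

$$\hat y_i^*-\hat y_j^*=(e_i-e_j)^T(\hat y^*-w)\ge\gamma.$$

This difference is a sum of fewer than $n$ consecutive gaps in that group, which proves (c). ∎

The computational steps use two published results.

* **Diophantine approximation** (Lenstra et al. 1982, Proposition 1.39). Given $g\in\mathbb Q^d$ and a rational $0<\varepsilon<1$, one can find in polynomial time $m\in\mathbb Z^d$ and an integer $1\le k\le2^{d(d+1)/4}\varepsilon^{-d}$ with $\|kg-m\|_\infty\le\varepsilon$.
* **The ellipsoid method** (Grötschel et al. 1988, Theorem 6.4.1). Suppose a polyhedron in $\mathbb R^n$ can be described by inequalities of encoding length at most $\nu$, and is given by a strong separation oracle. One can find a point in it, or assert that it is empty, in time polynomial in $n$, $\nu$ and the length of the oracle's answers.

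For a positive integer $H$, let $\mathcal R_H$ be the set of points $m/d$ with $m\in\mathbb Z^n$, $\|m\|_\infty\le H$ and $d\in\{1,\dots,H\}$. Values of the maps $G$ below are compared lexicographically.

**Lemma 9.** *Let $P\subset\mathbb R^n$ be an explicitly given rational polytope. Suppose that a procedure answers every rational $q\in P$ with a real affine map $G:\mathbb R^n\to\mathbb R^{n+1}$ such that*

$$q\in\operatorname{conv}\{v\in\mathcal R_H:\ G(v)\ge0\}.$$

*Then the queries can be chosen so that every $v\in P\cap\mathcal R_H$ satisfies $G(v)\ge0$ for at least one answer $G$. The number of queries, their encoding lengths and the number of additional arithmetic operations are polynomial in $n$, $\log H$ and the encoding length of $P$.*

**Proof.** We first replace an answer $G$ by an integer affine function $\alpha:\mathbb R^n\to\mathbb R$ of polynomial encoding length that has the same sign as $G$ on $\mathcal R_H$. This is the construction of Frank and Tardos, which we recall because $G$ has real coefficients.

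The coordinates of $d\,G(m/d)$ are linear forms in the integer vector $\zeta=(m,d)$, and $\|\zeta\|_1\le N:=(n+1)H$. Take a nonzero form $g$ and normalize it so that $\|g\|_\infty=1$. Approximate $g$ to polynomially many binary digits by bisection, and apply Diophantine approximation with $\varepsilon=1/(4N)$. This gives a positive integer $k$ and an integer vector $\mu$, both of polynomial length, with

$$\|kg-\mu\|_\infty\le1/(2N).$$

The sign of $g^T\zeta$ is then the lexicographic sign of $(\mu^T\zeta,(kg-\mu)^T\zeta)$. The remainder $kg-\mu$ vanishes wherever $g$ is $0$ or $\pm1$, so its support is strictly smaller than that of $g$. Repeating on the remainder replaces $g$ by at most $n+1$ integer forms. Do this for every coordinate of $G$, concatenate the lists, and combine them with decreasing powers of a sufficiently large integer. The result is $\alpha$. By hypothesis, $\alpha(q)\ge0$.

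Now run the ellipsoid method, with $\nu$ large enough to describe any single point of $\mathcal R_H$. Answer a query outside $P$ by a violated inequality of $P$, and a query in $P$ by the linear part of $\alpha$. If this linear part is zero, then $G\ge0$ on all of $\mathcal R_H$ and we are done. Stop the method when its polynomial time bound is reached, if it has not stopped earlier. If it outputs a point of $P$, query that point too.

Suppose that some $v\in P\cap\mathcal R_H$ has $G(v)<0$ for every answer. Then $\alpha(v)<0\le\alpha(q)$ at every query $q\in P$. All answers were therefore valid for a separation oracle of the polyhedron $\{v\}$, so the method must have output $v$. The final query then gives $\alpha(v)\ge0$, a contradiction. ∎

**Lemma 10.** *Let $\mathcal V$ be faithful with weight $w$. Given $t_0\in(0,\sigma]$, one can compute $t$ with*

$$t\le\sigma\le2n^2\Delta^2t$$

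*using polynomially many line searches, evaluations and arithmetic operations.*

**Proof.** Set $t=t_0$, and apply Lemma 9 with $P=K_{\mathcal V}\cap[-1,1]^n$ and $H=n\Delta$. Answer a query $q$ as follows.

1. Decompose $q=\sum_j\gamma_jc_j$ by Lemma 6.
2. Replace $t$ by the largest of $t$ and the numbers $\tau(w,c_j)$.
3. Take a subgradient $g$ of $f$ at $x=w+2t\sum_jc_j$, and return $G(u)=(g^Tu,u)$.

Each $c_j$ lies in $K_{\mathcal V}$, so Lemma 8(a) keeps $0<t\le\sigma$ throughout. The subgradient inequality reads

$$F(x+u)\ge F(x)+G(u)\quad\text{for all }u.\tag{9}$$

We check the hypothesis of Lemma 9. The vectors $tc_j$ and $2t\sum_{i\ne j}c_i$ agree. Using (9), then (6) at $w+tc_j$, and then $t\ge\tau(w,c_j)$, we get

$$tG(c_j)\ \ge\ F(x)-F(x-tc_j)\ \ge\ F(w+2tc_j)-F(w+tc_j)\ >\ 0 .$$

The sign property for the unit vectors gives $\gamma_j\le\|q\|_\infty\le1$. Hence $q$ is a convex combination of $0$ and the points $nc_j$. All of these lie in $\mathcal R_H$ and satisfy $G\ge0$, as required.

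Let $c$ be the vector of Lemma 8(b). Since $c/\Delta\in P\cap\mathcal R_H$, some answer has $G(c)\ge0$. At the point $x$ of that answer, (9) gives $F(x+sc)\ge F(x)$ for all $s\ge0$, so $\tau(x,c)\le0$. The value of $t$ never decreases. By Lemma 7, its final value therefore satisfies

$$\frac{\sigma}{n\Delta}\le\tau(w,c)\le\|x-w\|\le2n\Delta t. \qquad ∎$$

We turn to problem (4). The hyperplanes $z_r\in\mathbb Z$ and $z_r-z_s\in\mathbb Z$ divide $\mathbb R^p$ into simplices with integer vertices. On each simplex, $\bar\psi$ is the affine interpolant of $\psi$. If $\psi$ is $L^\natural$-convex, this interpolant is convex on $\mathbb R^p$ (Murota 2003, Section 7.7). A simplex containing a rational point is found by sorting its fractional parts, and the affine piece on it is determined by $p+1$ values of $\psi$.

**Lemma 11.** *Let $\psi$ be $L^\natural$-convex and let $R$ be a positive integer. The first minimizer in (4) is rational. It can be computed with a number of values of $\psi$ and arithmetic operations polynomial in $n$, $p$, $\log\beta$ and $\log R$.*

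**Proof.** Put $P=K_{\mathcal V}\cap[-R,R]^n$, $H=R\Delta$ and $\bar F(u)=(\bar\psi(Bu),u)$. For $q\in P$ define the polytope

$$C(q)=\{u:\ \lfloor a^Tq\rfloor\le a^Tu\le\lceil a^Tq\rceil\quad\forall a\in\mathcal A\}.$$

It contains $q$. It lies in $P$, because $P$ is defined by integer bounds on forms in $\mathcal A$. By Cramer's rule its vertices lie in $\mathcal R_H$.

A simplex containing $Bq$ is defined by integer bounds on the $z_r$ and $z_r-z_s$, so it contains the image of $C(q)$ under $B$. Thus $\bar F$ is affine on $C(q)$. In particular, the minimizer $\bar u$ of $\bar F$ on $P$ is a vertex of $C(\bar u)$ and lies in $\mathcal R_H$.

Apply Lemma 9. Given $q$, write it as a convex combination of at most $n+1$ vertices $v_j$ of $C(q)$, and evaluate $\bar F$ at them. Let $v^\circ$ be the best vertex seen in any query so far. Let $\lambda$ be the affine piece of $\bar\psi$ on a simplex containing $Bq$, and return

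$$G(u)=(\lambda(Bu),u)-\bar F(v^\circ).$$

Then $G(v_j)=\bar F(v_j)-\bar F(v^\circ)\ge0$, as Lemma 9 requires.

Some answer has $G(\bar u)\ge0$. Convexity gives $\lambda\le\bar\psi$ everywhere, so for that answer $\bar F(\bar u)\ge\bar F(v^\circ)$. Hence the best vertex seen is $\bar u$. ∎

**Lemma 12.** *Let $\mathcal V$ be faithful with weight $w$. Let $h>0$, let $R$ be a positive integer with $\sigma\le Rh$, and let $\psi(z)=\phi(Bw+hz)$. Then the first minimizer $\bar u$ in (4) satisfies*

$$\|w+h\bar u-\hat y^*\|\le3n\Delta h .$$

**Proof.** The function $\psi$ is $L^\natural$-convex. Keep $P$ and $\bar F$ from the previous proof. The point $u^*=(\hat y^*-w)/h$ lies in $P$, and by (5) it is the unique minimizer of $F_h(u)=(\psi(Bu),u)$ on $P$.

Decompose $u^*-\bar u$ by Lemma 6. It suffices to show that every coefficient is less than 3. Suppose that a term $\gamma c$ has $\gamma\ge3$. By (8), both $\bar u+c$ and $u^*-c$ lie in $P$.

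For $\theta\in[0,1)$ put

$$z=\lfloor B\bar u+\theta\mathbf 1\rfloor,\qquad z'=B(u^*-c)-z,\qquad z'_0=0.$$

Each coordinate of $z-B\bar u$ has absolute value less than 1. Whenever $(b_r-b_s)^Tc>0$, this integer is at least 1, and the sign property gives

$$z'_r-z'_s\ \ge\ (\gamma-1)(b_r-b_s)^Tc-2\ \ge\ 0 .$$

So $z'$ and $Bc$ are similarly ordered, and Lemma 5 yields

$$\psi(z+Bc)-\psi(z)\le\psi(Bu^*)-\psi(B(u^*-c)).$$

Since $Bc$ is an integer vector, $z+Bc=\lfloor B(\bar u+c)+\theta\mathbf 1\rfloor$. Integrate over $\theta$ and append the coordinates $c$ to both sides. We obtain

$$\bar F(\bar u+c)-\bar F(\bar u)\le F_h(u^*)-F_h(u^*-c)<0,$$

which contradicts the definition of $\bar u$. ∎

**Proof of Theorem 2.** We first show that $0<t_0\le\sigma$. If $w$ violates the constraint $(i,j)$, then

$$0<t_0=w_i-w_j\le(e_i-e_j)^T(w-\hat y^*)\le\sigma .$$

Otherwise $f'(w;c)<0$, so $t_0=\tau(w,c)>0$, and $t_0\le\sigma$ by Lemma 8(a). Thus Lemma 10 applies, and $J=J(\mathcal V)>0$ by Lemma 8(c).

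In Step 4 we have $Rh=2n^2\Delta^2t\ge\sigma$. By Lemmas 12 and 8(c), the vector $\tilde y=w+h\bar u$ satisfies

$$\|\tilde y-\hat y^*\|_\infty\le3n\Delta h=\frac{t}{8n^2\Delta}\le\frac{\sigma}{8n^2\Delta}\le\frac J8 .$$

Because $w$ is constant on groups, Step 5 cuts at a largest within-group gap of $\tilde y$. In each group, corresponding order statistics of $\tilde y$ and $\hat y^*$ differ by at most $J/8$. The chosen gap is therefore at least $3J/4$. For $i\in V^-$ and $j\in V^+$ it follows that

$$\hat y_j^*-\hat y_i^*\ge 3J/4-J/4=J/2. \qquad ∎$$

**Proof of Theorem 3.** By Theorem 2, every partition is faithful and so has at most $k^*$ groups. Each iteration that does not stop adds a group. The algorithm therefore stops within $k^*$ iterations.

When it stops, $w$ is isotonic and (3) has value zero. For every isotonic $x$ we have $x-w\in K_{\mathcal V}$, and so

$$f(x)\ge f(w)+f'(w;x-w)\ge f(w).$$

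Thus $w$ solves (1).

Since $\log\Delta$ and $\log R$ are polynomial, Lemmas 10 and 11 bound the work in Steps 3 and 4. It remains to solve (3).

The function $\psi=\phi'(Bw;\cdot)$ is a pointwise limit of $L^\natural$-convex difference quotients, and hence is $L^\natural$-convex. It is also positively homogeneous and subadditive. By Lemma 5 at $z=0$, it is additive on similarly ordered vectors. It is therefore linear on each cone on which the order of $0,z_1,\dots,z_p$ is fixed. Each interpolation simplex lies in such a cone, so $\bar\psi=\psi$.

Problem (3) is thus problem (4) for this $\psi$ with $R=1$. Lemma 11 supplies a rational solution with polynomially many operations. ∎

**Proof of Theorem 4.** If the weight $w$ is isotonic, take $M_k=w$. Otherwise $k\ge2$. Let $E$ be the $n\times k$ matrix of group indicators, with columns ordered by the smallest member of each group. Finding $M_k$ is an instance of (1) in $k$ variables, with loss $\phi(BEv)$ and the constraints that $\mathcal I$ induces between groups.

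This loss has bounded sublevel sets, and the entries of $BE$ are integers of absolute value at most $n\beta$. The map $v\mapsto Ev$ preserves lexicographic order, so weights and line searches for the new instance are weights and line searches for $f$. Theorem 3 gives the stated bound. Refining the partition enlarges the set over which $M_k$ is optimal, so the losses are nonincreasing. The last model is the output of Algorithm 1.

Finally, let $f$ be separable and let $V$ be a group, with weight value $w_V$. Suppose that $s=w_V-\max_{i\in V}\hat y_i^*>0$. For $i\in V$, the numbers $\hat y_i^*+s$ and $w_V-s$ lie between $\hat y_i^*$ and $w_V$ and have the same sum as these two. Convexity of each $f_i$ gives

$$F(\hat y^*+s\mathbf 1_V)+F(w-s\mathbf 1_V)\le F(\hat y^*)+F(w).$$

This contradicts (5) and the definition of $w$. The symmetric argument excludes $w_V<\min_{i\in V}\hat y_i^*$. So each weight value lies in the range of $\hat y^*$ on its group. Since $\mathcal V$ is faithful, $w$ is isotonic. ∎
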